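# On the Existence of Trainable Universal Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that one sparse subnetwork of a randomly initialized neural network can be trained successfully on many datasets and with different optimizers. Existence proofs for such universal lottery tickets have been limited to frozen features with a trained linear output, which span only a fixed space of functions. We prove that trainable universal tickets exist and that they are as powerful as efficient learning itself. With high probability, a sufficiently large fully connected ReLU network with standard initialization contains a single sparse subnetwork that, trained from its original weights, matches every efficient learning algorithm on every binary classification task. The same subnetwork works for SGD, momentum, Adam and sign descent, for the common losses, and for a polynomial range of learning rates. It also works with mini-batches, provided that inputs rarely repeat within a batch. The mask is computed in polynomial time, without data, from the signs of the initial weights alone. Conversely, no pruning method that ignores these signs is universal, and neither is the dense network.

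## 1 Introduction

Pruning can remove most weights of a trained neural network, but the savings arrive only after the cost of training has been paid. Frankle & Carbin (2019) observed that some sparse subnetworks, called lottery tickets (LTs), can be trained in isolation from their original initialization. Finding one is usually more expensive than dense training, so its value depends on how often it can be reused. Morcos et al. (2019) found tickets that transfer across datasets and optimizers, which raises the question of whether a single ticket could serve all of them.

Burkholz et al. (2022) gave a first theoretical answer. They pruned a random network to a frozen family of polynomial or Fourier features, which is adapted to a task by linear regression. They also pointed out that such a *strongly* universal ticket need not be *weakly* universal, that is, universal when all of its weights are trained. The weak notion is the one studied in experiments. We show that it can be achieved for the largest family of tasks one could hope for, namely all tasks that can be learned efficiently by any method.

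**Contributions.**

- We formalize weak universality and prove that weakly universal LTs exist (Thm. 2). One mask competes with all short programs of running time $N$, simultaneously for all data distributions and a broad class of optimizers. It needs only $O(\epsilon^{-2}\log N)$ more examples than its competitor to come within $\epsilon$ of that competitor's error. The network has size polynomial in $N$.
- The ticket is found by a polynomial time algorithm that sees only the signs of the initial weights. In a network of width $n$ and depth $L$, it keeps $n\cdot\mathrm{poly}(L)$ of the roughly $Ln^2$ weights.
- Our main tool is an emulation theorem (Thm. 1): pruning alone can make gradient training execute any given learning algorithm, without delay and on arbitrary consistent mini-batches. The required depth is governed by the depth of the learned hypothesis and not by the time needed to find it (Thm. 3).
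- We show that the signs are necessary (Thm. 4). Dense training, random pruning, magnitude pruning at initialization, and reinitialized tickets need $\Omega(d)$ examples for a $d$-dimensional task that our ticket solves with $O(\log d)$. Under a standard cryptographic assumption, they cannot solve its noisy version in polynomial time.

**Related work.** Following Ramanujan et al. (2020), many works show that a random network contains a subnetwork that approximates a given target network (Malach et al., 2020; Pensia et al., 2020; Orseau et al., 2020; Burkholz, 2022; Natale et al., 2024; Kumar & Natale, 2026). There, the mask depends on the target and no training takes place. Transfer of trainable tickets has been reported by Morcos et al. (2019) and Chen et al. (2020), and the importance of signs by Zhou et al. (2019) and Gadhikar & Burkholz (2024). Practical data-free pruning (Tanaka et al., 2020) falls short of pruning after training (Frankle et al., 2021). The barrier of Kumar et al. (2024) concerns robust interpolation of noisy data with few weights, which we do not attempt.

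The closest results are those of Abbe & Sandon (2020) and Abbe et al. (2021), who show that SGD can emulate any efficient learner; see also Welper (2020). We take from them the division of a network into memory and computation, and the idea of emulating a meta-algorithm. Their constructions choose the graph, a special activation function, the initial weights, and the learning rate. The mini-batch emulation of Abbe et al. (2021) spends $O(md/\epsilon)$ steps on $m$ examples. In our setting the network is a standard random ReLU network, only the mask can be chosen, the optimizer is unknown, and a whole batch is absorbed in every step. On the other hand, their results tolerate inexact gradients and repeated inputs, which ours do not cover in general.

ReLU units that isolate an example in a batch, or record one and then switch off, also occur in privacy attacks with adversarially chosen weights (Boenisch et al., 2021; Fowl et al., 2022; Feng & Tramèr, 2024). Our negative result adapts the symmetry argument of Ng (2004) and Abbe & Boix-Adserà (2022). The latter show under a cryptographic assumption that randomly initialized dense networks are not universal. Our main theorem shows that a mask suffices to make them universal.

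### 1.1 Notation

We consider inputs $x\in\{\pm1\}^d$ and labels $y\in\{\pm1\}$. The *mother network* is fully connected, with $L-1$ hidden layers of width $n$, activation $\phi(z)=\max(z,0)$, and one linear output:
$$a^{(0)}=(1,x),\qquad h^{(l)}=W^{(l)}a^{(l-1)},\qquad a^{(l)}=\phi(h^{(l)}),\qquad f(x\mid\theta)=h^{(L)}.$$
The constant coordinate $x_0=1$ represents the biases of the first layer. Biases in later layers may be present, but our masks remove them. A *ticket* is obtained by fixing some weights to zero permanently. All kept weights start at their initial values $\theta_0$, and all of them are trained. We use exact arithmetic and the convention $\phi'(0)=0$.

For a distribution $\mathcal D$ of examples, $\mathrm{err}_{\mathcal D}(f)$ is the probability that $\mathrm{sign} f(x)\ne y$, with $\mathrm{sign}\,0=1$. We write $\chi(\mathcal D)$ for the probability that two independent examples have the same input. Bits and signs are identified where convenient. The letter $C$ denotes constants that depend only on the initialization law and on a fixed universal Turing machine.

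## 2 Trainable universal lottery tickets

### 2.1 How much can one ticket learn?

**Frozen features.** A strongly universal ticket provides $k$ fixed features. Together with the constant, they span a space $V$ of dimension at most $k+1$. The $2^d$ parity functions form an orthonormal basis under the uniform distribution, so the squared norms of their projections onto $V$ sum to $\dim V$. Approximating all parities up to error $\epsilon$ therefore requires $k+1\ge(1-\epsilon^2)2^d$. This classical argument (cf. Barron, 1993) shows that frozen tickets fail on tasks that Gaussian elimination solves easily.

**The computational limit.** Pruning and training a network in polynomial time is itself an efficient learning algorithm. The most we can ask of a ticket is thus that it competes with all such algorithms. We make this our definition.

### 2.2 Defining weak universality

**Definition 1 (Parameter initialization).** Let $\xi$ be a symmetric sub-Gaussian random variable with $\mathbb P(\xi=0)=0$. The initial weights are independent. They are distributed as $\xi/\sqrt{d+1}$ in the first layer and as $\xi/\sqrt n$ in all other layers.

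This includes He initialization, both normal and uniform. Next, we list the few properties of the optimizer that we need. A *run* processes batches $Z_1,Z_2,\dots$ of examples. In step $t$ it computes the gradient of the average of $\ell_t(f(x\mid\theta_{t-1}),y)$ over $Z_t$ and produces new weights $\theta_t$.

**Definition 2 (Regular run).** For an integer $R\ge2$, a run is *$R$-regular* if the following hold at all times.

- **(R1)** $1\le|Z_t|\le R$, and $-y\,\partial_z\ell_t(z,y)\in[1/R,R]$ whenever $|z|\le1/2$.
- **(R2)** A weight whose gradient has been zero in all steps so far has its initial value.
- **(R3)** A weight whose gradient has been non-zero in exactly one step so far, with value $g$, has moved from its initial value by $-\kappa\,\mathrm{sign}(g)$, where
$$R^{-1}\min\{|g|,n^{-1/2}\}\le\kappa\le R\max\{|g|,n^{-1/2}\}.$$

The number $\kappa$ may vary between weights and over time. The square, logistic, hinge and exponential losses satisfy the loss condition for $R\ge3$. Lemma 5 verifies (R2) and (R3), with $R=O(r)$, in two cases:

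- SGD, with or without momentum, for any schedule of learning rates in $[1/r,r]$;
- Adam, RMSprop, AdaGrad and sign descent, for any schedule in $[1/r,r]$ times the weight scale $n^{-1/2}$.

**Definition 3 (Bounded learner).** An *$N$-bounded learner* is a randomized program $A$ of at most $\log_2N$ bits. It receives a list of examples and an input $x$, and predicts a label within $N$ steps. If it fails to do so, the prediction is $1$. We write $\mathrm{err}_{\mathcal D}(A,m)$ for its expected error given $m$ independent examples from $\mathcal D$.

Every polynomial time learning algorithm is $N$-bounded for some $N$ that is polynomial in the dimension and the sample size. This includes gradient training of any efficiently described architecture.

**Definition 4 (Weak universality).** A ticket is *weakly $N$-universal up to error $\epsilon$ with delay $v$* if the following holds for every distribution $\mathcal D$, every $N$-bounded learner $A$, every batch size $b\le N$, and all $0\le t'<t\le N$ with $b(t-t')\ge v$. Every $N$-regular run on $t$ fresh batches of $b$ independent examples from $\mathcal D$ satisfies
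$$\mathbb E\,\mathrm{err}_{\mathcal D}\big(f(\cdot\mid\theta_t)\big)\le\mathrm{err}_{\mathcal D}(A,bt')+\epsilon+t\binom b2\chi(\mathcal D).\tag{1}$$

The ticket is fixed before the task, the competitor and the optimizer are chosen. The last term bounds the probability that some batch contains the same input twice. It vanishes for $b=1$ and is negligible for inputs of high min-entropy.

## 3 Existence of trainable universal lottery tickets

A mask cannot set a weight to a chosen value or freeze a kept weight. It also does not know how far the optimizer will move the weights. Our construction handles these obstacles with three components.

**Sign blocks.** If we keep all positive weights from a suitable block of $\Theta(\sqrt n)$ neurons, they sum to approximately one. By choosing block sizes and signs, we can approximately realize a small network inside the mother network without inspecting any magnitudes.

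**Single-use wires.** The output is a sum of disjoint chains of blocks, which we call wires. A controller can influence a wire only by inhibiting it. An inhibiting neuron is either inactive or shuts its wire completely. In both cases no gradient reaches the controller, so it stays frozen. Each wire is open during at most one training step. Afterwards, the controller reads only whether its value went up, went down, or stayed the same, which does not depend on the optimizer.

**Hashing.** Gradients of different examples in a batch can cancel, and adaptive optimizers can amplify what remains. We therefore write each batch into many hash tables. Most tables have no collision, and a majority vote removes the others even if their contents are not Boolean.

### 3.1 Existence of lottery tickets that execute a given learner

A *threshold circuit* consists of gates $\mathbb 1[\sum_i\pm z_i\ge\vartheta]$ with integer $\vartheta$ and distinct inputs $z_i\in\{0,1\}$. These include AND, OR and NOT. Its size counts inputs, gates and connections.

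A batch is *consistent* if no input occurs in it with both labels. We encode a batch $Z$ as a string $\langle Z\rangle$ of $R(d+2)$ bits. It lists the distinct examples in lexicographic order, each preceded by a one, and is padded with zeros. A *streaming learner* consists of an initial state $s_0\in\{0,1\}^q$ and two threshold circuits $F$ and $P$. It updates its state by $s_t=F(s_{t-1},\langle Z_t\rangle)$ and predicts $P(s_t,x)\in\{\pm1\}$.

**Theorem 1 (Emulation by pruning).** *There is a constant $C$ with the following property. Let $(s_0,F,P)$ be a streaming learner whose circuits have size at most $N$ and depth at most $\Delta$, where $\Delta\ge1$, and let $d,R,T\le N$. Let the mother network be initialized according to Def. 1, with $L\ge C\Delta$ and $n\ge(NL)^{2C}$.*

*Given the learner, a deterministic polynomial time algorithm computes from the signs of the initial weights a ticket with at most $(NL)^Cn$ weights. With probability at least $1-\exp(-n^{1/4})$ over the initialization, every $R$-regular run of this ticket on consistent batches satisfies*
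$$\tfrac18\le P(s_t,x)\,f(x\mid\theta_t)\le\tfrac12\qquad\text{for all }0\le t\le T\text{ and all }x\in\{\pm1\}^d.\tag{2}$$

The batches need not be random. In particular, the theorem covers multiple epochs and full-batch gradient descent.

*Proof idea.* Each training step has its own group of wires. In step $t$, an example $x$ opens wires that spell out $(s_{t-1},x)$ in its bucket of each hash table, and its label determines the direction in which they move. In every subsequent forward pass, the controller finds the last used group, decodes $s_{t-1}$ and $\langle Z_t\rangle$, and computes $s_t$. It then opens a fresh wire of sign $P(s_t,x)$, which dominates the output. The full proof is given in Appendix B. ∎

### 3.2 Existence of weakly universal lottery tickets

Our main result follows by emulating a learner that tries all short programs and selects one by validation.

**Theorem 2 (Weakly universal LTs).** *There is a constant $C$ with the following property. Let $N\ge\max\{d,3\}$, and let the mother network be initialized according to Def. 1, with $L\ge N^C$ and $n\ge L^{2C}$.*

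*A randomized polynomial time algorithm, given only $N$ and the signs of the initial weights, computes a ticket with at most $L^Cn$ weights. With probability at least $1-2^{-N}$, this ticket is weakly $N$-universal up to error $\epsilon$ with delay $C\epsilon^{-2}\log N$, simultaneously for all $\epsilon\in(0,1)$.*

In particular, every class that is PAC learnable in polynomial time is learned with polynomial resources by one fixed procedure: initialize a ReLU network, prune it without data, and run SGD.

The depth in Thm. 2 allows the ticket to run a whole learning algorithm in one forward pass. We can instead spread this computation over the training steps. A *depth-$\Delta$ learner* is defined as in Def. 3, except that it receives only the examples and outputs a threshold circuit of depth at most $\Delta$ and size at most $N$ as its hypothesis.

**Theorem 3 (Universal LTs of bounded depth).** *There is a constant $C$ with the following property. Let $N\ge\max\{d,\Delta,3\}$, $L\ge C\Delta$ and $n\ge(NL)^{2C}$. Given $N$, $\Delta$ and the signs of the initial weights, a randomized polynomial time algorithm computes a number $T\le N^C$ and a ticket with at most $(NL)^Cn$ weights.*

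*With probability at least $1-2^{-N}$, for every $\mathcal D$, every $N$-bounded depth-$\Delta$ learner $A$ and every $0\le t'<N$, every $N$-regular run on $T$ fresh batches of size $b$ satisfies*
$$\mathbb E\,\mathrm{err}_{\mathcal D}\big(f(\cdot\mid\theta_T)\big)\le\mathrm{err}_{\mathcal D}(A,bt')+C\sqrt{\frac{\log N}{b(N-t')}}+T\binom b2\chi(\mathcal D).$$

Thus tickets of constant depth compete with all efficient learners that output circuits of constant depth, however sequential the learners themselves may be.

### 3.3 Non-existence of sign-blind universal lottery tickets

Signs and magnitudes of the initial weights are independent. The theorems above therefore remain true if all magnitudes are redrawn after pruning. This fails for the signs.

We call a procedure of initializing, pruning and training *sign-blind* if two conditions hold. First, the initial signs of the first-layer weights are independent and uniform given the mask, all magnitudes, and all other parameters. Second, the optimizer commutes with negating any set of weights, as all optimizers listed above do. Examples are dense training, random pruning, magnitude pruning at initialization, SynFlow, and any data-free mask followed by reinitialization.

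For even $d$, identify $x$ with $(u,v)\in\mathbb F_2^{d/2}\times\mathbb F_2^{d/2}$. Let $\mathcal D_\zeta$ have uniform inputs and labels $(-1)^{\langle u,v\rangle+e}$ with independent $e\sim\mathrm{Bernoulli}(\zeta)$. The *LPN assumption* states the following for a uniform secret $s$, uniform vectors $u$, and $e\sim\mathrm{Bernoulli}(1/8)$: no randomized polynomial time algorithm distinguishes polynomially many independent pairs $(u,\langle u,s\rangle+e)$ from uniform pairs with inverse polynomial advantage.

**Theorem 4 (Signs are necessary).**

*(a) Every sign-blind procedure, of any width and depth, that is trained on $m$ examples from $\mathcal D_0$ has expected error at least $(1-2^{m-d/2})/2$.*

*(b) Under the LPN assumption, no sign-blind procedure that runs in polynomial time has expected error at most $1/2-1/\mathrm{poly}(d)$ on $\mathcal D_{1/8}$.*

In contrast, a program of constant length predicts $(-1)^{\langle u,v\rangle}$ without any examples. With $N=\mathrm{poly}(d)$ and $b=1$, the ticket of Thm. 2 therefore reaches error $\zeta+\epsilon$ on $\mathcal D_\zeta$ after $O(\epsilon^{-2}\log d)$ steps, for every fixed $\epsilon$.

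## 4 Discussion

We have shown that a random ReLU network contains a single sparse ticket that transfers to all efficiently learnable classification tasks and across the standard optimizers. Up to polynomial factors, data-free pruning followed by gradient training is as powerful as any learning method. Our tickets also reproduce three observations from experiments: they can outperform the dense network, they are destroyed by reinitialization, and they survive reinitialization that preserves signs.

The results have limitations. The exponent $C$ is large, so the theorems do not provide a practical pruning method, and we do not suggest that iterative magnitude pruning finds similar tickets. The competitors have a budget $N$ that is a small power of the network size, so we do not claim that the ticket matches its own mother network on every task. The guarantees hold up to a training horizon that is fixed at pruning time, and they do not cover gradient noise, dropout or normalization layers. It would be interesting to know whether masks obtained by training on many tasks acquire a comparable form of universality.

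## A Results in support of the existence theorems

### A.1 Optimizers

**Lemma 5.** *Let $r\ge1$. Conditions (R2) and (R3) hold with $R=O(r)$, where the constant depends only on the momentum parameters, for*

*(a) SGD with heavy-ball or Nesterov momentum $\beta\in[0,1)$ and learning rates $\eta_t\in[1/r,r]$;*

*(b) Adam with $0\le\beta_1<\sqrt{\beta_2}<1$, RMSprop, AdaGrad and sign descent, with $\sqrt n\,\eta_t\in[1/r,r]$ and stabilizing constant $0\le\epsilon_0\le n^{-1/2}$, where $0/0=0$.*

*Proof.* Condition (R2) is immediate. Suppose a weight receives a single non-zero gradient $g$. All its non-zero updates then have sign $-\mathrm{sign}(g)$. In case (a), the first update has size at least $|g|/r$, and the sizes sum to at most $r|g|/(1-\beta)$.

For Adam, the moment estimates $j$ steps after this gradient satisfy, with or without bias correction,
$$(1-\beta_1)\beta_1^j|g|\le|\hat m|\le\beta_1^j|g|,\qquad(1-\beta_2)\beta_2^jg^2\le\hat v\le\beta_2^jg^2.$$
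The update has size $\eta_t|\hat m|/(\sqrt{\hat v}+\epsilon_0)$. For $j=0$, this is at least
$$\frac{(1-\beta_1)n^{-1/2}|g|}{r\,(|g|+n^{-1/2})}\ge\frac{1-\beta_1}{2r}\min\{|g|,n^{-1/2}\}.$$
The sum over all $j$ is at most $rn^{-1/2}(1-\beta_2)^{-1/2}(1-\beta_1/\sqrt{\beta_2})^{-1}$. RMSprop is the case $\beta_1=0$. AdaGrad makes a single update of size $\eta_t|g|/(|g|+\epsilon_0)$, and so does sign descent with $\epsilon_0=0$. ∎

Moderate decoupled weight decay can be added to these optimizers. Let $c_t\le1$ be the product of the first $t$ decay factors, and suppose that $c_t^L\ge1/R$. Our tickets satisfy $f(x\mid c\theta)=c^Lf(x\mid\theta)$ for $c>0$. Hence $\theta_t/c_t$ is a run for the losses $\ell(c_{t-1}^Lz,y)/c_{t-1}$, with the same gradients and with updates multiplied by $1/c_t\in[1,R]$. This run is $R^2$-regular and predicts the same labels.

### A.2 Sign blocks

Set
$$\mu=\mathbb E\phi(\xi),\qquad\nu=\frac{\mu}{\sqrt n},\qquad\nu_1=\frac{\mu}{\sqrt{d+1}},\qquad\alpha=\tfrac12\,\mathbb P(\xi\ge\mu)^2.$$
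We have $\alpha>0$, because $\phi(\xi)$ is at least its mean with positive probability.

A *blueprint* is a graph with layers $0,\dots,L$ and signed edges between consecutive layers. Layer $0$ consists of the coordinates $x_0,\dots,x_d$, and layer $L$ consists of the output. Every other node $v$ has a *mass* $m_v>0$. Each node of layer $1$ has mass one and a single incoming edge, which is positive.

A blueprint defines a mask as follows. We assign to the hidden nodes disjoint *blocks* $I_v$ of neurons in the corresponding layers, in a fixed order. Their sizes are $\lceil1/(\nu\nu_1)\rceil$ in layer $1$ and $\lceil m_v/\nu\rceil$ in later layers. The coordinates and the output neuron $o$ form blocks of size one. **We keep the weight $w_{ij}$ from $j\in I_v$ to $i\in I_u$ if and only if the edge $v\to u$ exists and $w_{ij}$ has its sign.**

Let $\omega_{ij}$ be the initial absolute value of $w_{ij}$ if it is kept, and zero otherwise. For a neuron $j$ of layer $1$, let $\omega_j$ be this quantity for its only possible incoming weight. We write $X\approx Y$ for $|X-Y|\le\tau Y$.

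**Lemma 6.** *Let $\tau\in(0,1)$, and let $Q\ge2$ bound the number of nodes, $1/\tau$, and all $m_v$ and $1/m_v$. If $n\ge Q^C$, then $\nu\le1$, the blocks fit into the mother network, and at most $CQ^4n$ weights are kept. With probability at least $1-\exp(-n^{1/4})$, the following hold for every edge $v\to u$ that leaves a hidden node.*

- **(E1)** *If $v$ is not in layer $1$, then $\sum_{j\in I_v}\omega_{ij}\approx m_v$ for all $i\in I_u$.*
- **(E2)** *If $v$ is in layer $1$, then for all $i\in I_u$ and a constant $C_0$,*
$$\sum_{j\in I_v}\omega_{ij}\omega_j\approx1,\qquad\#\{j\in I_v:\omega_{ij}\ge\nu,\ \omega_j\ge\nu_1\}\ge\frac{\alpha}{\nu\nu_1},$$
$$\sum_{j\in I_v}\big(\omega_{ij}+\nu(1+\omega_j)\big)(1+\omega_j)\le C_0d.$$
- **(E3)** *If $u$ is hidden, then $\sum_{i\in I_u}\omega_{ij}\approx m_u$ for all $j\in I_v$.*
- **(E4)** *If $u$ has an edge to the output, then $\sum_{i\in I_u}\omega_{oi}\omega_{ij}\approx m_u\nu$ for all $j\in I_v$.*

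*Proof.* Each hidden block has between $\sqrt n/(CQ)$ and $CQ\sqrt n$ neurons. All blocks together thus have at most $CQ^2\sqrt n\le n$ neurons, and the number of kept weights is at most the square of this number.

By the symmetry of $\xi$, the variables $\omega_{ij}/\nu$ and $\omega_j/\nu_1$ on the edges of the blueprint are independent copies of $\phi(\xi)/\mu$, which is sub-Gaussian with mean one. Products of two sub-Gaussian variables are sub-exponential (Vershynin, 2018, Lemma 2.7.7). After rescaling, each of the above sums, including the count, therefore consists of i.i.d. terms with sub-exponential norm at most $C$ and mean at least $1/C$.

By Bernstein's inequality (Vershynin, 2018, Thm. 2.8.1), a sum of $k$ such terms deviates from its mean by more than a fraction $\tau/3$ with probability at most $2\exp(-\tau^2k/C)$. There are at most $6Q^2n$ sums. The probability of any such deviation is thus at most $12Q^2n\exp(-\sqrt n/(CQ^3))$, which is at most $\exp(-n^{1/4})$ once $n$ exceeds a sufficiently high power of $Q$.

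For such $n$, rounding up the block sizes changes the means by a factor of at most $1+\tau/3$. This gives all relations $\approx$. The count has mean at least $2\alpha/(\nu\nu_1)$. The last sum in (E2) has mean at most $C\nu|I_v|\le C(1/\nu_1+1)=O(d)$. ∎

## B Existence of lottery tickets that execute a given learner

We now prove Thm. 1. Throughout, we assume (E1)–(E4) with $\tau=\rho/(2L)$, where $\rho\le1/32$ is fixed in Eq. (6) below. Then $(1\pm\tau)^l\in[1-\rho,1+\rho]$ for all $l\le L$. The rest of the argument is deterministic.

### B.1 Gates

In this subsection, all weights have their initial values. A node $v$ in a hidden layer $l\ge2$ is called

- *off* if all its neurons have value zero;
- *on* if all values lie in $[(1-\tau)^l,(1+\tau)^l]$;
- *bounded* if all values are at most $(1+\tau)^l$;
- *dominant* if all values are at least $3/(2m_v)$.

A node of layer $1$ is on if its coordinate is $1$, in which case its values are the $\omega_j$. Otherwise it is off. On and off represent the bits one and zero.

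By (E1) and (E2), an on node $v$ of layer $l$ contributes between $(1-\tau)^{l+1}m_v$ and $(1+\tau)^{l+1}m_v$, with the sign of the edge, to every pre-activation of a successor. In absolute value, a bounded node contributes at most $(1+\tau)^{l+1}m_v$, and a dominant node at least $\frac32(1-\tau)>1+\rho$. An on node of mass two is dominant.

**Copies and constants.** A *copy* of a node of mass one has a single positive edge from that node. It inherits being on, off or bounded. A chain of copies starting at $x_0$ provides an on node in each hidden layer. To give a node in layer $l\ge3$ a *constant term* $\beta\ne0$, we add a copy of this chain with mass $|\beta|$ in layer $l-1$ and connect it with the sign of $\beta$. The term is realized up to an error of $\rho|\beta|$.

**Inverters.** An *inverter* has constant term $1$ and negative edges from its inputs. It is always bounded. It is on if all inputs are off, and it is off if at least one input is dominant, whatever the values of the others.

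**Threshold gates.** Consider a gate $\mathbb 1[\sum_i\sigma_iz_i\ge\vartheta]$ with at most $\Phi$ inputs, given by nodes of mass one. We may assume $|\vartheta|\le\Phi+1$. We create a node $v$ of mass $4$ with constant term $\vartheta-\frac12$ and edges of sign $-\sigma_i$ from the inputs. The output of the gate is an inverter of $v$ with mass one.

**Lemma 7.** *Let $\rho\le1/(32\Phi)$.*

*(a) The output of a gate is always bounded.*

*(b) If every input is on or off, then the output is on or off according to the value of the gate.*

*(c) Consider the majority gate on an odd number $p\ge3$ of bounded inputs. If at least $3p/4$ inputs are on, the output is on. If at least $3p/4$ are off, it is off.*

*Proof.* Part (a) holds for every inverter.

In (b), the pre-activations of $v$ differ from $\vartheta-\frac12-\sum_i\sigma_iz_i$ by at most $(2\Phi+2)\rho\le1/8$. If the gate has value one, they are negative and $v$ is off. Otherwise they are at least $3/8$ and $v$ is dominant.

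In (c), the constant term is $p/2$. In the first case, the pre-activations of $v$ are at most $\frac p2(1+\rho)-\frac{3p}4(1-\rho)<0$. In the second, they are at least $\frac p2(1-\rho)-\frac p4(1+\rho)\ge p/8\ge3/8$. ∎

### B.2 Wires

Choose a prime $p$ with $2dR^2<p<4dR^2$ and put $M=p^2(1+d+q)$.

A *wire* is a path of the blueprint from $x_0$ to the output. Its edges are positive, except that the last one has a sign $\sigma$. Its nodes have mass one, except that the node in layer $L-1$ has mass $m_*$. We use two kinds:

- *prediction wires*, with $m_*=1/4$ and either sign $\sigma$;
- *memory wires*, with $m_*=1/(16M)$ and $\sigma=1$.

We may assume $L\ge8$. Consider first one wire in isolation, with its initial weights. All its nodes are on. Let $a_j$ be the values of its neurons, and let $\delta_i$ be the derivative of the output with respect to the pre-activation of neuron $i$. These numbers do not depend on $x$. We apply (E4) in layer $L-2$ and then (E3) layer by layer, and obtain
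$$\tfrac12m_*\nu\le\sigma\delta_i\le2m_*\nu\tag{3}$$
for all neurons with positive value in layers $1,\dots,L-2$. The only other neurons in these layers are first-layer neurons without a kept incoming weight, whose value is always zero.

During a run, a wire is *intact* if all its weights have their initial values. It is *spent with coefficient $\lambda$* if $|\lambda|\le R$ and the gradients of its weights have vanished in all steps so far except possibly one, in which they were
$$g_{ij}=-\lambda\,\delta_ia_j.\tag{4}$$
By (R2), a wire that is spent with coefficient zero is intact. Define
$$\Lambda=R^2(2+1/\mu),\qquad K=4C_0d\,\Lambda^2(8\Lambda)^4,\qquad\gamma=\alpha\min\Big\{\frac{\nu_1}{32MR^3},\frac1{R\mu},1\Big\}.\tag{5}$$
None of these numbers depends on $n$. In our blueprint, no outside edge enters a wire before layer $6$. The values in its first five layers thus depend only on its own weights.

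**Lemma 8.** *In an $R$-regular run, let a wire be spent with coefficient $\lambda$.*

*(a) Its node in layer $5$ contributes at most $K/2$ to each pre-activation of its node in layer $6$.*

*(b) Suppose it is a memory wire. If $\lambda\ge R^{-2}$, all its values in layer $2$ are at least $1-\tau+\gamma$. If $\lambda\le-R^{-2}$, they are all at most $1+\tau-\gamma$.*

We call the wire *raised* or *lowered* in the two cases of (b).

*Proof.* Let $\kappa_{ij}\ge0$ be the distance by which a kept weight has moved, and set $\kappa_{ij}=0$ for pruned weights.

(a) In layers $1$ to $6$, Eqs. (3) and (4) give $|g_{ij}|\le2R\nu a_j$. Since $n^{-1/2}=\nu/\mu$, conditions (R2) and (R3) imply $\kappa_{ij}\le\Lambda\nu(1+a_j)$.

A neuron of layer $1$ therefore has value at most $\omega_j+2\Lambda\nu\le2\Lambda(1+\omega_j)$. By (E2), a neuron of layer $2$ has value at most
$$\sum_j\big(\omega_{ij}+\Lambda\nu(1+\omega_j)\big)\cdot2\Lambda(1+\omega_j)\le2C_0d\,\Lambda^2.$$
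For a neuron in layers $3$ to $6$, the preceding block has at most $2/\nu$ neurons, each with $a_j\le2$. By (E1), the absolute values of the weights from this block sum to at most $2+3\Lambda\nu\cdot2/\nu\le8\Lambda$. Multiplying these bounds gives $K/2$.

(b) Fix a neuron $i$ of layer $2$. Its initial pre-activation is $h_i=\sum_j\omega_{ij}\omega_j\approx1$. For each $j$ counted in (E2), we have
$$|g_{ij}|\ge R^{-2}\cdot\tfrac12m_*\nu\cdot\nu_1=\frac{\nu\nu_1}{32MR^2}.$$
By (R3) and Eq. (5), such $j$ satisfy $\min\{\kappa_{ij},\omega_{ij}\}\ge\gamma\nu/\alpha$. Summing over them yields
$$\sum_j\min\{\kappa_{ij},\omega_{ij}\}\,\omega_j\ge\gamma.$$
If $\lambda>0$, no weight in layers $1$ and $2$ has decreased. The new pre-activation is then at least $\sum_j(\omega_{ij}+\kappa_{ij})\omega_j\ge h_i+\gamma$.

If $\lambda<0$, none of these weights has increased, so the new value of neuron $j$ lies in $[0,\omega_j]$. The new pre-activation is then at most
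$$\sum_j\phi(\omega_{ij}-\kappa_{ij})\,\omega_j=h_i-\sum_j\min\{\kappa_{ij},\omega_{ij}\}\,\omega_j\le h_i-\gamma.$$
Since $1+\tau-\gamma>0$, the claimed bound also holds after applying $\phi$. ∎

**Detectors.** Each memory wire has two *detectors* of mass $6/\gamma$ in layer $3$. The upper detector has a positive edge from the wire's node in layer $2$ and constant term $-(1+\gamma/2)$. The lower detector has a negative edge from that node and constant term $1-\gamma/2$.

**Lemma 9.** *Let $\rho\le\gamma/20$, and let all weights outside the wires have their initial values. If a memory wire is intact, both detectors are off. If it is raised, the upper detector is dominant and the lower one is off. If it is lowered, the lower detector is dominant and the upper one is off.*

*Proof.* Let $X$ be the absolute contribution of the wire to a detector neuron. By (E1) and Lemma 8, the three cases give $|X-1|\le\rho$, $X\ge1+\gamma-3\rho$, and $X\le1-\gamma+3\rho$, respectively. The constant terms have error at most $\frac32\rho$, and $\frac92\rho\le\gamma/4$. The pre-activations are therefore negative where a detector is claimed to be off, and at least $\gamma/4$ where it is claimed to be dominant. For mass $6/\gamma$, this is the threshold for dominance. ∎

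### B.3 Lottery ticket construction

**Slots.** The blueprint has $T+1$ *slots*, numbered from $1$. Each contains two prediction wires, one of each sign, and $M$ memory wires. Different wires share no hidden nodes. The memory wires of a slot are indexed by a *table* $c\in\mathbb F_p$, a *bucket* $k\in\mathbb F_p$, and a position $r$ in the message
$$z(s,x)=(1,x,s)\in\{0,1\}^{1+d+q}.$$

Table $c$ uses the hash function $H_c(x)=\sum_{i\ge1:\,x_i=1}c^{\,i-1}\bmod p$. For $x\ne x'$, the difference $H_c(x)-H_c(x')$ is a non-zero polynomial in $c$ of degree less than $d$. We call a table *good* for a batch if $H_c$ separates its distinct inputs. At most $dR^2/2<p/4$ tables are not good.

The wires *selected by $(t,s,x)$* are the following wires of slot $t+1$:

- the prediction wire of sign $P(s,x)$;
- all memory wires $(c,k,r)$ with $H_c(x)=k$ and $z_r(s,x)=1$.

**Controller.** All hidden nodes outside the wires form the *controller*. It has no edge to the output. Besides constants and copies, it has the following parts.

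1. Each memory wire has its two detectors. Each detector is followed in layer $4$ by an inverter of mass one, its *readout*.
2. Each slot $t$ has two inverters in layer $4$, of masses one and two, whose inputs are all detectors of the slot. We call both $\mathrm{fresh}_t$. The one of mass two feeds an inverter $\mathrm{used}_t$ of mass $K$ in layer $5$. The node $\mathrm{used}_t$ has a negative edge to the layer-$6$ node of every wire in slot $t$.
3. Each wire has a *shut node* of mass two in layer $L-2$, with a negative edge to the wire's node in layer $L-1$. The shut nodes are copies of the outputs of the logic circuit below.

**Logic circuit.** This threshold circuit receives $x$, the readouts, and the nodes $\mathrm{fresh}_t$ of mass one. It works in four stages.

*Decoding.* Each table of each slot is decoded separately. A message bit is one if one of the two detectors of its wire fires, as indicated by the readouts. A bucket is occupied if its first message bit is one. The label of an occupied bucket is $1$ if the upper detector of its first wire fires, and $-1$ otherwise. The decoder outputs the bitwise OR of the state parts of all messages, together with the encoding $\langle Z\rangle$ of the examples in the occupied buckets.

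*Voting.* For each slot, the circuit takes the bitwise majority of the outputs of its $p$ decoders.

*Updating.* The circuit finds the number $t\le T$ for which slot $t+1$ is the first fresh slot. If $t=0$, it sets $s=s_0$. Otherwise it obtains $s$ by applying $F$ to the result of the vote in slot $t$.

*Selecting.* It outputs zero for the wires selected by $(t,s,x)$ and one for all other wires.

Apart from $F$ and $P$, these stages have constant depth and size $N^{O(1)}$. Only sorting and hashing need a comment. Two strings can be compared in constant depth. The rank of a bucket is a sum of comparison bits, which can be tested for each possible value with two threshold gates. Each output bit is then an OR of ANDs. For hashing, we form the integer $\sum_{i\ge1:\,x_i=1}(c^{\,i-1}\bmod p)\le dp$ by duplicating input bits, and test it for each value congruent to $k$.

We realize each level of the circuit by two layers as in Appendix B.1, and carry signals forward by copies. This fits before layer $L-2$ when $L\ge C\Delta$. With $\Phi$ the largest fan-in of the circuit, we set
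$$\rho=\min\{\gamma/20,\ 1/(32\Phi)\}.\tag{6}$$
The number of nodes, $1/\tau$, and all masses and their inverses are at most $(NL)^{O(1)}$. Lemma 6 thus gives the width, sparsity and probability stated in Thm. 1. The mask depends only on the blueprint and the signs, and it can be computed in polynomial time.

### B.4 Training dynamics

*Proof of Thm. 1.* Fix an $R$-regular run on consistent batches. We prove by induction on $t\le T$ that the following hold for all $x$.

- **(i)** Eq. (2) holds at time $t$.
- **(ii)** The derivative of $f(x\mid\theta_t)$ with respect to a weight $w_{ij}$ of a wire selected by $(t,s_t,x)$ is $\delta_ia_j$. The derivative with respect to every other kept weight is zero.

Assume both statements for all times before $t$. For $t=0$, this assumption is empty.

**State of the weights.** By (ii) and (R2), all weights outside the wires have their initial values, and all wires in slots after $t$ are intact. A wire in a slot $t'\le t$ can have received a gradient only in step $t'$. This gradient has the form (4), with
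$$\lambda=-\frac1{|Z_{t'}|}\sum\partial_z\ell_{t'}\big(f(x\mid\theta_{t'-1}),y\big).$$
The sum runs over those $(x,y)\in Z_{t'}$ for which $(t'-1,s_{t'-1},x)$ selects the wire. By (i) and (R1), we have $|\lambda|\le R$, so the wire is spent.

Now consider a memory wire of slot $t'$ in a table that is good for $Z_{t'}$. Since the batch is consistent, the sum is either empty or consists of copies of a single example $(x,y)$. In the first case the wire is intact. In the second case $y\lambda\ge R^{-2}$, so the wire is raised if $y=1$ and lowered if $y=-1$.

**Forward pass through the controller.** For $t'>t$, all detectors of slot $t'$ are off by Lemma 9. Hence $\mathrm{fresh}_{t'}$ is on and $\mathrm{used}_{t'}$ is off. All readouts of this slot are on, so its votes are on or off by Lemma 7(b).

For $t'\le t$, the batch $Z_{t'}$ is non-empty and has a good table. The first wire of an occupied bucket in this table has a dominant detector. Hence $\mathrm{fresh}_{t'}$ is off and $\mathrm{used}_{t'}$ is on. By Lemmas 9 and 7(b), the decoder of every good table outputs $(s_{t'-1},\langle Z_{t'}\rangle)$. The outputs of the other decoders are bounded by Lemma 7(a). By Lemma 7(c), the vote returns $(s_{t'-1},\langle Z_{t'}\rangle)$.

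All inputs of the last two stages are therefore on or off, and the circuit computes $s=s_t$. A shut node is off if its wire is selected by $(t,s_t,x)$, and on otherwise.

**Forward pass through the wires.** We distinguish three cases.

1. *The wire lies in a slot $t'\le t$.* By Lemma 8(a), its pre-activations in layer $6$ are at most $K/2-(1-\rho)K<0$. This node and all later nodes of the wire are off.
2. *The wire lies in a later slot and is not selected.* It is intact and is on up to layer $L-2$. Its pre-activations in layer $L-1$ are at most $(1+\rho)-2(1-\rho)<0$, so this node is off.
3. *The wire is selected.* It is intact, and both nodes that inhibit it are off. Its values are exactly those of the isolated wire.

The selected prediction wire contributes $P(s_t,x)$ times a number in $[(1-\rho)/4,(1+\rho)/4]$ to the output. The selected memory wires together contribute a number in $[0,(1+\rho)/16]$. Since $\rho\le1/32$, this proves (i).

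**Backward pass.** The derivative of $f$ with respect to a pre-activation is a sum over paths to the output whose hidden neurons all have positive values. A path from the controller to the output must enter a wire from a node $\mathrm{used}_{t'}$ or from a shut node. Each of these nodes is on or off. The three cases show that, whenever it is on, the wire node that it inhibits is off. Hence no such path exists, and the derivative with respect to every pre-activation of the controller is zero.

It follows that all weights into controller neurons have derivative zero. The same holds for the inhibiting weights into wires, because their source or their target is off. A wire that is not selected has an off node in layer $L-1$, so all its weights have derivative zero as well. In a selected wire, paths through the detectors contribute nothing, and the derivatives equal those of the isolated wire. This proves (ii) and completes the induction. ∎

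## C Existence of universal lottery tickets

### C.1 Weakly universal lottery tickets

*Proof of Thm. 2.* We construct one deterministic streaming learner that competes with all $N$-bounded learners on all distributions, and then apply Thm. 1.

**Fixing the randomness.** We use the sampling argument of Newman (1991). A *seed* consists of $N$ random bits and $N$ independent uniform orderings of $\{1,\dots,N\}$. Given a program $A$ and a sequence of sorted batches, a seed determines a predictor. It rearranges the $i$-th batch according to the order that the $i$-th ordering induces on its positions, and then runs $A$ with the given bits. Sorting a batch of independent examples and rearranging it uniformly preserves its distribution. With a random seed and $t'$ batches of size $b$, the expected error is therefore $\mathrm{err}_{\mathcal D}(A,bt')$.

There are at most $2^{\mathrm{poly}(N)}$ triples consisting of a program, a sequence of at most $N$ batches of size at most $N$, and a test input. The pruning algorithm draws $J$ independent seeds. By Hoeffding's inequality and a union bound, some $J=\mathrm{poly}(N)$ ensures the following with probability at least $1-2^{-N-1}$. For every triple, the fraction of the $J$ seeds that predict $1$ is within $1/N$ of the corresponding probability for a random seed.

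We fix such seeds. For every $\mathcal D$, $A$, $b$ and $t'$, the average error of the $J$ resulting predictors then has expectation at most
$$\mathrm{err}_{\mathcal D}(A,bt')+1/N.\tag{7}$$

**The learner.** The state stores all batches seen so far. At time $t$, a *candidate* consists of a program $A$, a time $0\le t'<t$, and one of the $J$ seeds. There are at most $G=2N^2J$ candidates.

Each candidate is trained on the first $t'$ batches. Its *score* is its empirical error on the remaining $v=b(t-t')$ examples, plus a rational penalty $\pi(v)$ between one and two times $\sqrt{\ln(2NG)/(2v)}$. The learner predicts with a candidate of minimal score. At time $0$ it predicts $1$.

Both the update and the prediction take time $\mathrm{poly}(N)$. They are therefore computed by Boolean circuits $F$ and $P$ of size $N^{O(1)}$, which can be constructed in polynomial time.

**Its error.** We first analyze the learner as if repeated examples within a batch were retained. Each candidate is independent of its validation examples. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$, the empirical error of every candidate is within its penalty of its true error.

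On this event, the true error of the chosen candidate is at most its score. This score is at most the true error of any other candidate plus twice the penalty of that candidate. We average this bound over the $J$ candidates that belong to $(A,t')$ and use Eq. (7). The expected error of the learner is then at most
$$\mathrm{err}_{\mathcal D}(A,bt')+2\pi(v)+\frac2N\le\mathrm{err}_{\mathcal D}(A,bt')+C\sqrt{\frac{\log N}{b(t-t')}},\tag{8}$$
where we used $v\le N^2$ and $G=N^{O(1)}$.

**The ticket.** We apply Thm. 1 with $R=T=N$ and with size and depth bounds $N^{O(1)}$. For sufficiently large $C$, the assumptions $L\ge N^C$ and $n\ge L^{2C}$ imply those of Thm. 1. They also imply that at most $L^Cn$ weights are kept and that $\exp(-n^{1/4})\le2^{-N-1}$.

Except with probability $t\binom b2\chi(\mathcal D)$, none of the first $t$ batches contains an input twice. These batches are then consistent, and their encodings lose no examples. By Eq. (2), the ticket makes the same predictions as the learner analyzed above. Eq. (8) now gives Eq. (1) whenever $b(t-t')\ge C\epsilon^{-2}\log N$. ∎

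### C.2 Universal lottery tickets of bounded depth

*Proof of Thm. 3.* We use the same candidates and scores at time $t=N$. Programs now output threshold circuits, and we replace any output that is not a circuit of depth at most $\Delta$ and size at most $N$ by a constant circuit. The proof of Eq. (8) is unchanged.

After adding copy gates, each hypothesis has $\Delta$ levels of at most $2N$ gates, with connections only between consecutive levels and the output in a fixed position. We describe it in a fixed format. For every possible connection, two bits $c^+$ and $c^-$ indicate a positive or a negative sign. For every gate, the positive and negative parts of its threshold are written in unary as bits $\vartheta_k^+$ and $\vartheta_k^-$. Given the seeds and $N$ batches, a one-tape Turing machine computes this description of the best candidate in $N^{O(1)}$ steps, writes it to a fixed part of its tape, and halts.

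The state of our streaming learner is a one-hot encoding of the configuration of this machine, together with a one-hot counter. The seeds are part of $s_0$. During the first $N$ steps, $F$ copies the current batch to the tape position indicated by the counter. Afterwards, it ignores the batch and performs one step of the machine, leaving a halted configuration unchanged. Since the new content of a cell depends only on that cell and its neighbors, $F$ has constant depth. We let $T=N^{O(1)}$ be a time by which the machine has halted.

The circuit $P$ evaluates the stored description on $x$. If $z_j$ are the values of one level, a gate of the next level equals
$$\mathbb 1\Big[\sum_j(z_j\wedge c_j^+)-\sum_j(z_j\wedge c_j^-)-\sum_k\vartheta_k^++\sum_k\vartheta_k^-\ge0\Big].$$
Hence $P$ has depth $O(\Delta)$ and size $N^{O(1)}$. We apply Thm. 1 with $R=N$ and horizon $T$, and conclude from Eq. (8) as before. ∎

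### C.3 Sign-blind procedures

*Proof of Thm. 4.* For $s\in\mathbb F_2^{d/2}$, let $\mathcal D_{\zeta,s}$ be the distribution obtained from $\mathcal D_\zeta$ by replacing $v$ with $v+s$. Its inputs are uniform, and its labels are $(-1)^{\langle u,v\rangle+\langle u,s\rangle+e}$.

In the $\pm1$ encoding, this replacement negates some input coordinates. If we also negate the first-layer weights attached to these coordinates, all pre-activations remain unchanged. The gradients of the negated weights change sign, and all other gradients stay the same. Since the optimizer commutes with the negation, this correspondence persists throughout training. For a sign-blind procedure, the negation also preserves the joint distribution of the mask and the initial weights. Its expected error is therefore the same on all distributions $\mathcal D_{\zeta,s}$, and we may draw $s$ uniformly at random.

(a) With probability at least $1-2^{m-d/2}$, the vector $u$ of the test example lies outside the span of the corresponding $m$ vectors of the training examples. In this case $\langle u,s\rangle$ is uniform given the training data and the test input, so the prediction is wrong with probability $1/2$.

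(b) Suppose the procedure uses $m=\mathrm{poly}(d)$ examples and has expected error at most $1/2-\epsilon$, where $\epsilon\ge1/\mathrm{poly}(d)$. Given $m+1$ pairs $(u_i,z_i)$, we draw uniform vectors $v_i$ and form the examples
$$\big((u_i,v_i),\,(-1)^{\langle u_i,v_i\rangle+z_i}\big).$$
We train on the first $m$ examples and accept if the last label is predicted correctly. For LPN pairs, the examples follow $\mathcal D_{1/8,s}$, so we accept with probability at least $1/2+\epsilon$. For uniform pairs, we accept with probability $1/2$. This contradicts the LPN assumption. ∎
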